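# Arbitrary Alternation of Clustering and Synchronization in Networks of Bistable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the number of stable equilibria in a network of identical bistable compartments can depend on the gain of the diffusive coupling. The compartment is a fixed two-species positive feedback loop with monotone, piecewise smooth regulation and three hyperbolic equilibria. We prove that any numbers of stable non-synchronized equilibria, prescribed on finitely many disjoint compact sets of positive gains, are realized by one connected unweighted graph. If the two stable states of the compartment have equal potential, we require the numbers to be even, and for the piecewise affine switch this restriction is necessary. Wherever the prescribed number is zero, almost every solution synchronizes. Raising the gain can therefore destroy and restore almost global synchronization any finite number of times. Exact computations exhibit the effect on a loop and on lines.

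## I. Introduction

A positive feedback loop between two chemical species can give a cell two stable states [1]. When such cells exchange a diffusing molecule, the population may agree on one state or split into clusters, and coupling has been proposed as a means of enforcing agreement [2]. For $N$ bistable units, weak coupling leaves $2^N$ stable equilibria and strong coupling leaves two [3], [4].

Villani and Scardovi [4] showed that the solutions of such networks approach the set of equilibria, and gave a spectral condition for global synchronization. For piecewise affine switches coupled all-to-all, they computed the gain at which each saturated cluster disappears. They also plotted the number of equilibria against the gain for four topologies, and described a gradual passage from multistability to bistability. This suggests an inverse question. *If the compartment is fixed and the graph is free, what can the number of stable equilibria be as a function of the gain?*

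Some information is available for scalar units. On two nodes with a cubic nonlinearity, the number decreases with the gain [5]. On three nodes, Hupkes, Morelli, Stehlík and Švígler [6] found numerically that stable patterns disappear and reappear once, for a narrow range of cubics. This is the closest earlier result known to us. On infinite trees, fronts can reverse direction as diffusion grows [7]–[9]. An arbitrary number of stable states, with no requirement on parameter dependence, can be obtained from networks of AND gates [10].

Our main result answers the question for every compartment of [4] that is piecewise smooth and has two stable equilibria and one saddle, all hyperbolic. The number of stable non-synchronized equilibria can be prescribed freely on finitely many disjoint compact sets of positive gains, subject to a parity condition for balanced compartments. The compartment is not tuned, and the graph is undirected and unweighted. In particular, the set of gains at which almost all solutions synchronize can have arbitrarily many components. The graphs in this construction are large, so we also treat a loop of six switches and lines of switches explicitly.

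The proof uses classical ideas on fronts. These are the use of the derivative of a solution as a test function [11], [12], the analysis of transition layers in slowly varying media [13], [14], barriers built from travelling waves [15], and the competition between geometric drift and front speed that underlies [7]–[9].

Section II states the model and the main theorem. Section III reduces almost global behavior to an eigenvalue test. Section IV classifies the stable solutions of a one-dimensional problem, and Section V transfers the classification to graphs. Section VI contains the examples. The Appendix collects facts on travelling waves.

## II. Networks of Bistable Systems

### A. The model

Let $L$ be the Laplacian of a connected undirected graph on $N$ nodes and let $k>0$ be the gain. Following [4], consider on $\mathbb R_{\ge0}^{2N}$ the system

$$
\dot X_1=-(\gamma_1I+kL)X_1+V_1g_2(X_2),\qquad \dot X_2=-\gamma_2X_2+V_2g_1(X_1), \tag{1}
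$$

where $\gamma_i,V_i>0$ and scalar functions act componentwise. Define

$$
f(u)=-\gamma_1u+V_1g_2\big(V_2g_1(u)/\gamma_2\big).
$$

**Assumption 1.** The functions $g_1,g_2$ are nonnegative and Lipschitz. They are both nondecreasing or both nonincreasing, and at least one is bounded.

**Assumption 2.** The function $f$ has exactly three zeros $p_0<p_*<p_1$. There is a finite set $Z$, containing none of them, such that for $u\notin Z$ the function $g_1$ is $C^1$ near $u$ and $g_2$ is $C^1$ near $V_2g_1(u)/\gamma_2$. Moreover, $f'(p_0)<0$, $f'(p_*)>0$ and $f'(p_1)<0$.

These assumptions cover activation loops and toggle switches with Hill kinetics, whenever they have exactly three equilibria, all hyperbolic. They also cover the *piecewise affine switch* of [4],

$$
g_2(u)=u,\qquad g_1(u)=\min\{1,\max\{0,(u-\theta)/\delta\}\}, \tag{2}
$$

with $\theta,\delta>0$ and $V:=V_1V_2/(\gamma_1\gamma_2)>\theta+\delta$.

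An equilibrium of (1) is determined by $X=X_1$, which solves $kLX=f(X)$. Inspection of the largest and smallest entries shows that $X\in[p_0,p_1]^N$. The equilibrium is *synchronized* if $X$ is a multiple of $\mathbf 1$.

**Definition II.1.** The compartment is *balanced* if $\int_{p_0}^{p_1}f=0$. The network *synchronizes almost globally* if, for Lebesgue almost every initial condition, the solution converges to a synchronized equilibrium.

### B. Main result

**Theorem II.1.** Fix a compartment satisfying Assumptions 1 and 2. Let $K_1,\dots,K_p$ be disjoint compact subsets of $(0,\infty)$. Let $n_1,\dots,n_p$ be nonnegative integers, all even if the compartment is balanced. Then there is a connected simple graph with unit edge weights such that, for every $j$ and every $k\in K_j$:

1. system (1) has exactly $n_j+2$ stable equilibria, of which two are synchronized;
2. these equilibria are asymptotically stable, and almost every solution converges to one of them.

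**Corollary II.1.** Under Assumptions 1 and 2, let $K_s$ and $K_c$ be disjoint compact subsets of $(0,\infty)$. There is a connected simple graph on which (1) synchronizes almost globally for all $k\in K_s$ and has an asymptotically stable non-synchronized equilibrium for all $k\in K_c$.

*Remark.* The switch (2) is balanced exactly when $2\theta+\delta=V$. In that case $f(V-u)=-f(u)$, and reflection of the state about the saddle groups the stable non-synchronized equilibria in pairs. For (2), Theorem II.1 therefore characterizes the realizable lists $n_1,\dots,n_p$.

Assumptions 1 and 2 are in force from now on.

## III. Convergence Analysis

The vector field may have corners, so we use two linearizations. Let $d_i^-(u)$ and $d_i^+(u)$ be the lower and upper limits of $|g_i(v)-g_i(w)|/|v-w|$ as $v,w\to u$. Set

$$
q^\pm(u)=-\gamma_1+\frac{V_1V_2}{\gamma_2}\,d_1^\pm(u)\,d_2^\pm\big(V_2g_1(u)/\gamma_2\big).
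$$

Outside $Z$, both functions equal $f'$. For an equilibrium $X$, let $\mu^\pm(X)$ be the largest eigenvalue of $-kL+\operatorname{diag}q^\pm(X)$. We call $X$ a *sink* if $\mu^+(X)<0$, and *strongly unstable* if $\mu^-(X)>0$.

We use [4, Theorem III.1], together with the invariant boxes of that paper: under Assumption 1, every solution of (1) is bounded and its $\omega$-limit set consists of equilibria. The next result is in the spirit of Hirsch [16], but does not need strong monotonicity.

**Proposition III.1.** Suppose that every equilibrium is a sink or is strongly unstable. Then the sinks are asymptotically stable, the other equilibria are unstable, and almost every solution converges to a sink.

*Proof.* Let $D=(D_1,D_2)$ be the difference of two solutions, with the sign of $D_2$ reversed if the $g_i$ are nonincreasing. Then $\dot D=A(t)D$, where

$$
A=\begin{bmatrix}-\gamma_1I-kL&B_1\\ B_2&-\gamma_2I\end{bmatrix}
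$$

and the nonnegative diagonal matrices $B_1,B_2$ contain absolute difference quotients of $V_1g_2$ and $V_2g_1$. When both solutions are near an equilibrium, $A^--o(1)\le A\le A^++o(1)$ entrywise, where $A^\pm$ are formed with $d_i^\pm$.

At a sink, let $\phi$ be a positive eigenvector for $\mu^+$. For small $t>0$, the matrix $A^+$ maps the positive vector $(\phi,B_2^+\phi/\gamma_2+t\mathbf 1)$ to a negative vector. This gives asymptotic stability.

At a strongly unstable equilibrium, the intermediate value theorem gives $s>0$ that equals the largest eigenvalue of $-\gamma_1I-kL+B_1^-B_2^-/(s+\gamma_2)$. Let $\phi$ be a positive eigenvector. Then $\psi=(\phi,B_2^-\phi/(s+\gamma_2))$ satisfies $A^-\psi=s\psi$. For any nonzero $w\ge0$, connectedness implies that $e^{A^-}(w,0)$ dominates a positive multiple of $\psi$. Hence

$$
(\mathbf 1,0)^Te^{TA^-}(w,0)\to\infty\quad\text{as }T\to\infty. \tag{3}
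$$

Next, there is $r>0$ such that distinct equilibria with $X'\ge X$ satisfy $\mathbf 1^T(X'-X)\ge r$. Otherwise such pairs would accumulate at a single equilibrium, which cannot be a sink. Then $X'-X$ would be a nonnegative null vector of a matrix $-kL+\operatorname{diag}q$ whose largest eigenvalue is positive, contrary to the Perron–Frobenius theorem.

Call an initial condition $\xi$ *exceptional* if its solution does not converge to a sink. Its limit set then consists of strongly unstable equilibria. Compare it with $\xi+\tau(\mathbf 1,0)$, $\tau>0$. We have $D\ge0$ and $y:=\mathbf 1^TD_1>0$. The limit points of $y$ form an interval in $\{0\}\cup[r,\infty)$.

Suppose that $y\to0$, so that $D\to0$. Choose $t_n\to\infty$ with $y\le y(t_n)$ on $[t_n,\infty)$. Along a subsequence, $D_1(t_n)/y(t_n)\to w\ne0$, and both solutions tend to one strongly unstable equilibrium, uniformly on $[t_n,t_n+T]$ for each $T$. By comparison, the left side of (3) is at most $1$ for every $T$, which is a contradiction. Thus $\liminf y\ge r$.

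This proves that strongly unstable equilibria are unstable. It also shows that a line parallel to $(\mathbf 1,0)$ contains at most $1+N(p_1-p_0)/r$ exceptional points. The exceptional set is closed, so it is null by Fubini's theorem. ∎

## IV. Front Analysis

After an affine change of $u$, possibly reversing orientation, the zeros of $f$ are $0<a<1$ and $F(u):=\int_0^uf$ satisfies $F(1)\ge0$. Outside $[0,1]$, replace $f$ by its tangent lines at $0$ and $1$. This does not change the solutions of $kLX=f(X)$. Write $K=\bigcup_jK_j$.

### A. A one-dimensional medium

Let $\beta$ be a smooth positive function on $[0,S]$ and let $\varepsilon>0$. Set

$$
(\eta,\alpha)=(1,0)\ \text{ if }F(1)>0,\qquad(\eta,\alpha)=(\varepsilon,\varepsilon)\ \text{ if }F(1)=0.
$$

On $[0,\ell]$, where $\ell=S/\varepsilon$, define

$$
b(z)=\eta\beta(\varepsilon z),\qquad\rho(z)=\exp\int_0^zb,\qquad\langle u\rangle=\frac{\int\rho u}{\int\rho},\qquad \mathcal Du=u''+bu'+\alpha(\langle u\rangle-u).
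$$

We study the problem

$$
k\mathcal Dx+f(x)=0,\qquad x'(0)=x'(\ell)=0. \tag{4}
$$

The drift $b$ moves a front at a speed proportional to $k$. It is opposed by the imbalance of $f$, with speed proportional to $k^{1/2}$, or in the balanced case by the mean-field term, with speed proportional to $k^{3/2}$. The resting places of a front therefore depend on $k$.

To describe them, let $c$ be the wave speed of $f$ (see the Appendix), which is positive if $F(1)>0$. If $F(1)=0$, let $\sigma=\int_0^1\sqrt{-2F}$. Let $m$ solve $m''=\beta m'$ with $m(0)=0$ and $m(S)=1$. Define

$$
\Phi_k(s)=\begin{cases}\sqrt k\,\beta(s)-c,&F(1)>0,\\ \sigma\beta(s)-\sqrt k\,\big(m(s)-\tfrac12\big),&F(1)=0.\end{cases}
$$

A zero of $\Phi_k$ is *upward* if $\Phi_k'>0$ there.

**Lemma IV.1.** One can choose $S$ and $\beta$ so that, for every $j$ and $k\in K_j$, we have $\Phi_k(0)>0>\Phi_k(S)$, all zeros of $\Phi_k$ are simple, and the number of upward zeros is $n_j$ in the unbalanced case and $n_j/2$ in the balanced case.

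*Proof.* After enlarging the sets slightly and splitting them into components, we may assume that the $K_j$ are intervals. Put $I_j=c/\sqrt{K_j}$ in the unbalanced case and $I_j=\sqrt{K_j}$ in the balanced case.

Choose a smooth positive function $\psi$ on $[0,1]$ that is constant and above all the $I_j$ on $[0,3/4]$, and that ends below all of them. Let it descend through the intervals in turn. After crossing $I_j$, let it cross $I_j$ upward and downward again the required number of times. All turns are made outside the intervals, and all crossings have nonzero slope.

In the unbalanced case, take $S=1$ and $\beta=\psi$.

In the balanced case, choose a smooth positive $\chi$ with $\chi(t)\ge t-\frac12$ and equality on $[3/4,1]$. Solve $m'=1+\sigma^{-1}\int_0^m\chi\psi$, $m(0)=0$, up to the point $S$ where $m=1$. Put $\beta=\chi(m)\psi(m)/\sigma$. Then $m''=\beta m'$. Moreover, $\Phi_k>0$ where $m\le3/4$, and $\Phi_k=(m-\frac12)(\psi(m)-\sqrt k)$ elsewhere. ∎

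Fix this $\beta$. By the maximum principle, a solution $x$ of (4) takes values in $[0,1]$. It solves the ordinary differential equation

$$
k(x''+bx')+h(x)=0,\qquad h(u):=f(u)+k\alpha(\langle x\rangle-u). \tag{5}
$$

If $x$ is nonconstant, uniqueness for (5) shows that its critical points are nondegenerate, so it takes each value finitely often. The constant solutions are $0$, $a$ and $1$. In all cases $f'(x)$ is defined almost everywhere.

Let $\mu(x)$ be the largest Neumann eigenvalue of $k\mathcal D+f'(x)$. Equivalently,

$$
-\mu(x)=\min_{\int\rho\phi^2=1}Q(\phi),\qquad Q(\phi)=\int\rho\left[k\phi'^2+k\alpha(\phi-\langle\phi\rangle)^2-f'(x)\phi^2\right].
$$

Since $Q(|\phi|)\le Q(\phi)$, this eigenvalue has a nonnegative eigenfunction, which is positive by the maximum principle. By orthogonality, no other eigenvalue has a nonnegative eigenfunction.

**Definition IV.1.** A *trap* is an order interval $[x_-,x_+]$, where $x_-<x_+$ are $C^2$ functions satisfying the Neumann conditions and

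$$
k\mathcal Dx_-+f(x_-)>0>k\mathcal Dx_++f(x_+)\quad\text{on }[0,\ell].
$$

**Proposition IV.1.** For all sufficiently small $\varepsilon$, every $j$ and every $k\in K_j$, there are $n_j$ disjoint traps, containing no constant function, such that:

(a) every solution of (4) in one of these traps has $\mu<0$;

(b) every nonconstant solution with $\mu\le0$ lies strictly inside one of these traps.

### B. Proof of Proposition IV.1

We first show that stable solutions are single fronts. We then locate the fronts and compute the sign of $\mu$. Finally, we build the traps.

Throughout, we consider a sequence with $\varepsilon\to0$ and $k\to k_0\in K$, and we suppress its index. Assertions are understood after passing to a subsequence. The letter $C$ denotes positive constants independent of the index, and $\Phi=\Phi_{k_0}$.

The function $h$ has three zeros $P_0<P_*<P_1$, within $O(\varepsilon)$ of $0,a,1$. The maximum principle gives $P_0\le x\le P_1$. With $W(u)=\int_0^uh$, we have

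$$
H:=\tfrac k2x'^2+W(x),\qquad H'=-kbx'^2\le0. \tag{6}
$$

In particular $|x'|,|x''|\le C$. A *lap* is an interval between consecutive critical points of $x$.

**Lemma IV.2.** If $x$ is nonconstant and $|x(\ell)-P|^2=o(\eta)$ for some $P\in\{P_0,P_1\}$, then $x$ is strictly monotone. It equals $P_*$ at one point $\zeta$, and $|x'(\zeta)|\ge1/C$.

*Proof.* We have $H\ge H(\ell)=W(P)-o(\eta)$. On each lap $\int\rho h(x)=0$, so $x$ crosses $P_*$. At the crossing, $\frac k2x'^2\ge W(P)-W(P_*)-o(1)\ge1/C$. Since $x''$ is bounded, $H$ drops by at least $\eta/C$ on each lap.

Suppose there were two or more laps. The second to last would start at a critical point $z$ with $x(z)$ on the same side of $P_*$ as $P$. Then $H(z)=W(x(z))\le W(P)$, whereas $H(z)\ge H(\ell)+\eta/C>W(P)$. ∎

A sequence of solutions is a *front at $s_0$* if it satisfies the conclusions of Lemma IV.2, and if $\zeta\to\infty$, $\ell-\zeta\to\infty$ and $\varepsilon\zeta\to s_0$.

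**Lemma IV.3.** A sequence of nonconstant solutions with $\mu\le0$ contains a front.

*Proof.* The form $Q_0(\phi)=\int\rho[k\phi'^2-h'(x)\phi^2]$ satisfies $Q_0\ge Q\ge0$. Let $I$ be the lap adjacent to an endpoint $e\in\{0,\ell\}$. Put $v=|x'|$ on $I$ and $v=0$ elsewhere. Differentiating (5) and integrating by parts gives, for the associated bilinear form,

$$
Q_0(v,\phi)=k[\rho v'\phi]_{\partial I}+k\int_I\rho b'v\phi. \tag{7}
$$

Since $|b'|\le C\varepsilon\eta$, we get $Q_0(v)\le C\varepsilon\eta\int\rho v^2$.

Take $\phi=\max\{0,1-|z-e|\}$. Both boundary terms in (7) are nonpositive, and the one at $e$ equals $-\rho(e)|h(x(e))|$. Also, $Q_0(\phi)$ and $\int\rho\phi^2$ are at most $C\rho(e)$. The Cauchy–Schwarz inequalities for $Q_0$ and for $L^2(\rho)$ give

$$
\rho(e)\,h(x(e))^2\le C\varepsilon\eta\int_I\rho x'^2\le C\varepsilon\eta\max_I\rho|x'|, \tag{8}
$$

where the last step uses $\int_I|x'|\le1$.

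Take $e=\ell$. Since $\rho$ is increasing, (8) places $x(\ell)$ within $C\sqrt{\varepsilon\eta}$ of a zero of $h$. Suppose this zero is $P_*$. Then $x\to a$ uniformly on $[\ell-T,\ell]$ for each $T$. For $\phi=\max\{0,1-(\ell-z)/T\}$, monotonicity of $\rho$ gives

$$
Q_0(\phi)\le\Big(\frac k{T^2}-\frac{f'(a)}8+o(1)\Big)\int_{\ell-T}^\ell\rho,
$$

which is negative for large $T$. Hence the zero is $P_0$ or $P_1$, and Lemma IV.2 applies.

Whenever $h(x(e))\to0$, continuous dependence in (5) gives $x'\to0$ at bounded distance from $e$, and so $|\zeta-e|\to\infty$. This proves $\ell-\zeta\to\infty$. By (5), the function $\rho|x'|$ is largest at $\zeta$. If $\zeta$ were bounded, (8) with $e=0$ would give $h(x(0))\to0$, a contradiction. ∎

**Lemma IV.4.** Let $x$ be a front at $s_0$. Then $\Phi(s_0)=0$, and $\mu(x)$ is nonzero with the sign of $-\Phi'(s_0)$. In the unbalanced case, $x$ is decreasing. Moreover, there is $\nu>0$ such that, on either side of $\zeta$,

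$$
|x(z)-P|\le Ce^{-\nu|z-\zeta|}, \tag{9}
$$

where $P$ is the outer zero of $h$ on the corresponding side of $P_*$.

*Proof.* *1) Profile.* The functions $x(\zeta+\cdot)$ converge in $C^1_{\rm loc}$ to a monotone solution of

$$
k_0(U''+b_0U')+f(U)=0,\qquad U(0)=a,\quad U'(0)\ne0.
$$

It must join $0$ and $1$. In the unbalanced case $b_0=\beta(s_0)>0$, and (6) forces $U$ to decrease. Uniqueness of the wave speed gives $\sqrt{k_0}\,b_0=c$, that is, $\Phi(s_0)=0$. In the balanced case $b_0=0$ and $\int U'^2=\sigma/\sqrt{k_0}$.

*2) Tails.* By monotonicity, there are $T,c_0>0$ such that $f'\le-c_0$ between $x(z)$ and $P$ whenever $|z-\zeta|\ge T$. Choose $\nu>0$ with $k(\nu^2+\nu\max b)<c_0/2$. Suppose that on one of the two tails

$$
0\le w\le C,\qquad k(w''\pm bw')\ge\tfrac{c_0}2w-\kappa,
$$

where $\kappa\ge0$ is constant, and that $w$ or $w'$ vanishes at the outer endpoint $e$. Comparison with a multiple of $\cosh\nu(z-e)$, increased by $2\kappa/c_0$, gives

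$$
w\le Ce^{-\nu|z-\zeta|}+C\kappa. \tag{10}
$$

The choice $w=|x-P|$, $\kappa=0$, proves (9).

The normalized flux $J=\rho|x'|/\rho(\zeta)$ is bounded, vanishes at $0$ and $\ell$, and solves

$$
k(J''-bJ')+h'(x)J=0. \tag{11}
$$

Thus $J\le Ce^{-\nu|z-\zeta|}$. By (11), $|J'|$ obeys a bound of the same form.

*3) Position in the balanced case.* Here $1\le\rho\le C$ and $\langle u\rangle=\varepsilon\int m'(\varepsilon z)u(z)\,dz$. Hence $\langle x\rangle$ tends to $m(s_0)$ if $x$ decreases and to $1-m(s_0)$ if $x$ increases. Integrating (6) gives

$$
k\varepsilon\int\beta(\varepsilon z)x'^2\,dz=F(x(0))-F(x(\ell))+k\varepsilon\int_{x(\ell)}^{x(0)}(\langle x\rangle-u)\,du.
$$

For either orientation, it follows that

$$
\frac{F(x(0))-F(x(\ell))}{\varepsilon}\to\sqrt{k_0}\,\Phi(s_0).
$$

Note that $F\le0$. If $s_0>0$, then (9) gives $F(x(0))=O(\varepsilon^2)$, so $\Phi(s_0)\ge0$. Likewise, $s_0<S$ implies $\Phi(s_0)\le0$. Since $\Phi(0)>0>\Phi(S)$, the point $s_0$ is an interior zero.

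*4) The eigenvalue.* Let $\phi>0$ be the principal eigenfunction, with $\max\phi=1$. Testing with $|x'|$ and using (7) and $Q\le Q_0$ gives $\mu\ge-C\varepsilon$. Also $\mu\le C$. Therefore (10) holds for $\phi$ with $\kappa=k\alpha\langle\phi\rangle$. In the balanced case, averaging (10) gives $\langle\phi\rangle\le C\varepsilon$. In both cases, then,

$$
\phi\le Ce^{-\nu|z-\zeta|}+C\varepsilon^2.
$$

The maximum of $\phi$ stays at bounded distance from $\zeta$, so $\phi(\zeta+\cdot)$ converges in $C^1_{\rm loc}$ to a nonzero function $\phi_0\ge0$.

Multiply the eigenvalue equation by $J$, integrate by parts, and use (11):

$$
\mu\int J\phi=-k\int b'J\phi+k\alpha\langle\phi\rangle\int J-k[J'\phi]_0^\ell. \tag{12}
$$

The last term is exponentially small in $1/\varepsilon$, because $0<s_0<S$. By dominated convergence, $\int J\phi$ has a positive limit. In the unbalanced case, (12) gives $\mu/\varepsilon\to-k_0\beta'(s_0)$, as required.

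In the balanced case, (12) gives $\mu=O(\varepsilon^2)$, so $k_0\phi_0''+f'(U)\phi_0=0$. The Wronskian of $\phi_0$ and $U'$ is constant and vanishes at infinity. Hence $\phi_0=\lambda|U'|$ for some $\lambda>0$, and

$$
\int J\to1,\qquad\int J\phi\to\frac{\lambda\sigma}{\sqrt{k_0}},\qquad\frac{\langle\phi\rangle}{\varepsilon}\to\lambda m'(s_0).
$$

Substitution in (12) gives $\mu/\varepsilon^2\to-(k_0/\sigma)\Phi'(s_0)$. ∎

**Lemma IV.5.** Let $s_0$ be an upward zero of $\Phi$. Choose $0<s_-<s_0<s_+<S$ so that $[s_-,s_+]$ contains no other zero. There are traps $[x_-,x_+]$ such that:

(i) every sequence of solutions in them is a front at $s_0$;

(ii) every decreasing front at $s_0$ lies strictly inside them.

The function $x_\pm$ is within $O(\varepsilon)$ of $1$ for $z\le s_\pm/\varepsilon-2\varepsilon^{-1/2}$, and within $O(\varepsilon)$ of $0$ for $z\ge s_\pm/\varepsilon+2\varepsilon^{-1/2}$.

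*Proof.* For a small fixed $\tau>0$, put

$$
h_\pm(u)=f(u)+k\alpha\big(m(s_\pm)-u\big)\pm\tau\varepsilon.
$$

Let $P_0^\pm,P_1^\pm$ be the outer zeros of $h_\pm$. Proposition A.1 gives numbers $b_\pm$ and decreasing solutions of

$$
k(U_\pm''+b_\pm U_\pm')+h_\pm(U_\pm)=0
$$

that join these zeros and converge locally to a rescaled wave of $f$. Comparison as in (10) shows that they approach their limits exponentially, together with two derivatives, uniformly in $\varepsilon$.

In the unbalanced case, $b_\pm\to c/\sqrt{k_0}$. In the balanced case, the identity $kb_\pm\int U_\pm'^2=\int_{P_0^\pm}^{P_1^\pm}h_\pm$ gives

$$
\frac{b_\pm}\varepsilon\to\frac{k_0\big(m(s_\pm)-\frac12\big)\pm\tau}{\sigma\sqrt{k_0}}.
$$

Since $\Phi(s_-)<0<\Phi(s_+)$, for small $\tau$ we have in both cases

$$
\pm(b(z)-b_\pm)>0\quad\text{when }|z-s_\pm/\varepsilon|\le2\varepsilon^{-1/2}. \tag{13}
$$

Let $x_\pm(z)=U_\pm(z-s_\pm/\varepsilon)$ within distance $\varepsilon^{-1/2}$ of $s_\pm/\varepsilon$. Cut off the tails smoothly and monotonically, so that $x_\pm$ equals $P_1^\pm$ or $P_0^\pm$ beyond distance $2\varepsilon^{-1/2}$. In the balanced case $\langle x_\pm\rangle\to m(s_\pm)$. Thus, uniformly in $z$,

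$$
k\mathcal Dx_\pm+f(x_\pm)=k(b-b_\pm)x_\pm'\mp\tau\varepsilon+o(\varepsilon).
$$

By (13) and $x_\pm'\le0$, these expressions have the required signs. Since $h_-<h_+$, we have $P_i^-<P_i^+$. To the left of $s_0/\varepsilon$ we have $x_+=P_1^+$, and to the right we have $x_-=P_0^-$. Hence $x_-<x_+$.

A solution in this trap is nonconstant and has $x(\ell)=O(\varepsilon)$, so Lemma IV.2 applies. The trap confines the limit of $\varepsilon\zeta$ to $[s_-,s_+]$, and Lemma IV.4 identifies it as $s_0$. This proves (i).

For a decreasing front at $s_0$, we have $h_-+\tau\varepsilon\le h\le h_+-\tau\varepsilon$. In the balanced case this follows from $\langle x\rangle\to m(s_0)$. Hence

$$
P_i^-+\varepsilon/C\le P_i\le P_i^+-\varepsilon/C,\qquad i=0,1.
$$

For $z\le(s_-+s_0)/(2\varepsilon)$, estimate (9) gives $x\ge P_1-o(\varepsilon)>P_1^-\ge x_-$. For larger $z$, we have $x\ge P_0>P_0^-=x_-$. The inequality $x<x_+$ follows in the same way by splitting at $(s_0+s_+)/(2\varepsilon)$. ∎

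We can now finish the proof of Proposition IV.1. Suppose that it fails along a sequence with $\varepsilon\to0$ and $k\to k_0$ in $K_j$. Apply Lemma IV.5 at each upward zero of $\Phi$, with disjoint intervals $[s_-,s_+]$. In the balanced case, apply it also to $1-x$ and the nonlinearity $-f(1-u)$, which has the same $\sigma$. This gives traps for the increasing fronts.

We obtain $n_j$ traps in total. By the last sentence of Lemma IV.5, they are disjoint and contain no constants. A sequence of solutions violating (a) would contradict Lemmas IV.5(i) and IV.4. A sequence violating (b) would contain a front by Lemma IV.3. By Lemma IV.4, this front is located at an upward zero, and it decreases in the unbalanced case. This contradicts Lemma IV.5(ii). ∎

## V. Multistability Analysis

Fix $\varepsilon$ as in Proposition IV.1. Constants may now depend on $\varepsilon$.

### A. Construction of the graph

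For a large integer $M$, put $\Delta=\ell/M$ and $z_i=(i-\frac12)\Delta$. Take disjoint cliques $\mathcal C_1,\dots,\mathcal C_M$ of sizes $N_i=\lceil M^5\rho(z_i)\rceil$, and let $N=\sum N_i$. Join them as follows:

- between $\mathcal C_i$ and $\mathcal C_j$, for $i<j$, place $\lceil\alpha N_iN_j/N\rceil$ edges;
- between $\mathcal C_i$ and $\mathcal C_{i+1}$, place $\lceil M^5\rho(i\Delta)/\Delta^2\rceil$ further edges.

For each pair of cliques, select $M^5$ nodes in each and split the complete bipartite graph between them into perfect matchings. Take the required edges from as few matchings as possible. For large $M$ this gives a connected simple graph $\mathcal G_M$, in which every node has $O(M^2)$ neighbors outside its clique.

Let $L$ be its Laplacian. For a vector $u$, let $\hat u_i$ be its average on $\mathcal C_i$. Vectors $u^M$ *converge* to a function $w$ if $\max_i\max_{v\in\mathcal C_i}|u_v^M-w(z_i)|\to0$.

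**Lemma V.1.**

(i) If $u^M$ and $Lu^M$ are bounded in the maximum norm, a subsequence of $u^M$ converges to some $w\in W^{2,\infty}$ satisfying the Neumann conditions. The step functions formed from the clique averages of $-Lu^M$ converge weakly in $L^2$ to $\mathcal Dw$.

(ii) If $w\in C^2$ satisfies the Neumann conditions, there are vectors $u^M\to w$ with $-Lu^M\to\mathcal Dw$.

*Proof.* Let $L_e$ be the Laplacian of the edges between cliques. Its norm is $O(M^2)$, and

$$
(Lu)_v=N_i(u_v-\hat u_i)+(L_eu)_v,\qquad v\in\mathcal C_i. \tag{14}
$$

If $u$ is bounded and oscillates by $O(M^{-3})$ on each clique, averaging (14) gives

$$
-\widehat{(Lu)}_i=\frac{\Pi_i-\Pi_{i-1}}{\rho(z_i)\Delta}+\alpha\Big(\sum_j\frac{N_j}N\hat u_j-\hat u_i\Big)+O(1/M), \tag{15}
$$

where $\Pi_i=\rho(i\Delta)(\hat u_{i+1}-\hat u_i)/\Delta$ and $\Pi_0=\Pi_M=0$.

In case (i), equation (14) supplies the oscillation bound, and (15) gives $\Pi_i-\Pi_{i-1}=O(\Delta)$. The linear interpolants of the $\Pi_i$ are therefore uniformly Lipschitz. Along a subsequence they converge uniformly, with weakly convergent derivatives, to a function $\Pi$ vanishing at both ends. Along a further subsequence, the $\hat u_i$ converge to a function $w$ with $\rho w'=\Pi$. Passing to the limit in (15) proves (i).

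In case (ii), let $u^0=w(z_i)$ on $\mathcal C_i$. By (15) and Taylor's formula, the clique averages of $-Lu^0$ converge uniformly to $\mathcal Dw$. Set

$$
u_v=u_v^0-\frac{(Lu^0)_v-\widehat{(Lu^0)}_i}{N_i},\qquad v\in\mathcal C_i.
$$

The correction is $O(M^{-3})$ and has zero average on each clique. By (14), $(Lu)_v=\widehat{(Lu^0)}_i+O(1/M)$. ∎

**Lemma V.2.** Let $X^M$ be equilibria on $\mathcal G_M$ at gains $k_M\to k>0$. Along a subsequence, $X^M$ converges to a solution $x$ of (4), and both $\mu^-(X^M)$ and $\mu^+(X^M)$ converge to $\mu(x)$.

*Proof.* The first claim follows from Lemma V.1(i). For either sign, let $\phi^M$ be a positive eigenvector for $\mu^\pm(X^M)$, with largest entry $1$. The eigenvalues are bounded, so $L\phi^M$ is bounded. By Lemma V.1(i), $\phi^M$ converges along a subsequence to a nonzero function $\phi\ge0$.

The set where $x\in Z$ is finite, and away from it $q^\pm(X^M)\to f'(x)$. Thus $\phi$ is a Neumann eigenfunction of $k\mathcal D+f'(x)$ for the limiting eigenvalue. Since $\phi\ge0$, that eigenvalue is $\mu(x)$. ∎

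### B. Proof of Theorem II.1

We show that $\mathcal G_M$ has the required properties for all large $M$. Otherwise, they fail along a sequence with $M\to\infty$ and $k_M\to k$ in some $K_j$. Take the $n_j$ traps of Proposition IV.1 at the gain $k$.

By (a) and (b), no nonconstant solution of (4) has $\mu=0$. For the constant solutions, $\mu$ equals $f'(0)$, $f'(a)$ or $f'(1)$. Lemma V.2 therefore shows that, for large $M$, every equilibrium is a sink or is strongly unstable. By Proposition III.1, it remains to count the sinks.

Apply Lemma V.1(ii) to the two sides of each trap. For large $M$, this gives $n_j$ disjoint boxes $[X_-,X_+]$, containing no multiple of $\mathbf 1$, with

$$
-k_MLX_-+f(X_-)>0>-k_MLX_++f(X_+).
$$

By Lemma V.2 and (a), all equilibria in these boxes are sinks when $M$ is large.

Each box is forward invariant for the auxiliary cooperative gradient system $\dot X=-k_MLX+f(X)$. Sinks are asymptotically stable for this system too, because the difference quotients of $f$ near a point are at most $q^++o(1)$. Every trajectory in the box therefore converges to a sink. The basins are disjoint and relatively open, and they cover the connected box. Hence each box contains exactly one equilibrium.

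Finally, consider a sequence of sinks outside the boxes. By Lemma V.2, a subsequence converges to a solution with $\mu\le0$ that is not strictly inside any trap. By (b), the limit is the constant $0$ or $1$. The entries of these sinks then lie all in $[0,a)$ or all in $(a,1]$. The identity $\sum_vf(X_v)=0$ forces $X=0$ or $X=\mathbf 1$.

Both of these equilibria are sinks. There are thus exactly $n_j+2$ sinks for large $M$, two of them synchronized, which contradicts the choice of the sequence. ∎

## VI. Examples

Consider the switch (2), in its original coordinates, with $\gamma_i=V_i=1$ and $\delta<1/N$. As in [4, Proposition V.1], the test vector $\mathbf 1$ shows that an equilibrium with an entry in $(\theta,\theta+\delta)$ is strongly unstable. The other equilibria are the vectors $X=R\mathbf 1_I$, where $R=(\mathrm{Id}+kL)^{-1}$ and $I$ is a set of nodes, that satisfy

$$
X_i\ge\theta+\delta\quad(i\in I),\qquad X_i\le\theta\quad(i\notin I). \tag{16}
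$$

They are sinks if all the inequalities are strict.

Let $\lambda_2$ be the algebraic connectivity. For $0<|I|<N$, average the second condition in (16) and split $\mathbf 1_I$ into its mean and its component orthogonal to $\mathbf 1$. This gives the necessary condition

$$
\frac{|I|}N\,\frac{k\lambda_2}{1+k\lambda_2}\le\theta. \tag{17}
$$

**Proposition VI.1.** Take the loop with $N=6$, $\theta=7/40$ and $\delta=1/40$. Let $k_a=(23+\sqrt{641})/8\approx6.04$, and let $k_b\approx13.8$ be the positive solution of

$$
\frac2{1+k}+\frac2{1+3k}+\frac1{1+4k}=\frac15.
$$

The network behaves as follows.

| Gain | Behavior |
|---|---|
| $0<k<1$ | stable non-synchronized equilibria exist |
| $1<k<k_a$ | almost global synchronization |
| $k_a<k<k_b$ | exactly six stable non-synchronized equilibria |
| $k>k_b$ | almost global synchronization |

*Proof.* The eigenvalues of $L$ are $0,1,1,3,3,4$. Let $r_0$ be the diagonal entry of $R$ and $r_1$ the entry for adjacent nodes. Then

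$$
6r_0=1+\frac2{1+k}+\frac2{1+3k}+\frac1{1+4k},\qquad 6r_1=1+\frac1{1+k}-\frac1{1+3k}-\frac1{1+4k}.
$$

By the maximum principle, all entries of $R$ are positive and $r_1$ is the largest off the diagonal. We have $r_0>\theta+\delta$ exactly when $k<k_b$. Clearing denominators shows that $\theta-r_1$ has the sign of $(k-1)(4k^2-23k-7)$.

Singletons $I$ therefore give sinks for $k\in(0,1)\cup(k_a,k_b)$, and give no equilibrium for $k>k_b$. For $1<k<k_a$, every nonempty proper $I$ has an outside neighbor with $X_i\ge r_1>\theta$, so (16) fails. For $k>k_a$, inequality (17) excludes $2\le|I|\le5$. Proposition III.1 completes the proof. ∎

For this loop, the condition for global synchronization in [4, Theorem IV.1] reads $k>39$. All three transitions take place below that bound.

**Proposition VI.2.** Take the line with $N\ge6$ nodes and let $n=\lfloor N/3\rfloor-1$. There are $\theta,\delta>0$ and gains $k_1<\dots<k_{2n}$ such that the network synchronizes almost globally at the gains of odd index and has a stable non-synchronized equilibrium at the gains of even index.

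*Proof.* Set $\theta=1/N+\tau$, $\delta=\tau^2$ and $k=t/\tau$, with $t>0$ fixed and $\tau\to0^+$. By (17), the only nonempty proper sets to consider are singletons. Let $\Lambda$ be the pseudoinverse of $L$ and put $t_j=\Lambda_{jj}>0$. Then

$$
R_{ij}=1/N+\tau\Lambda_{ij}/t+O(\tau^2).
$$

For small $\tau$, the set $\{j\}$ gives a sink if $t\in T_j:=(\max_{i\ne j}\Lambda_{ij},\,t_j)$, and gives no equilibrium if $t\notin\overline{T_j}$.

Summing the equations $L\Lambda e_j=e_j-\mathbf 1/N$ shows that $\Lambda_{ij}-\Lambda_{i+1,j}$ equals $-i/N$ for $i<j$ and $(N-i)/N$ for $i\ge j$. Together with the symmetry of $\Lambda$, this gives

$$
t_j-t_{j+1}=\frac{N-2j}N,\qquad T_1=\Big(t_2-\frac1N,\ t_1\Big),\qquad T_j=\Big(t_j-\frac{j-1}N,\ t_j\Big)\quad\Big(2\le j\le\frac{N+1}2\Big).
$$

The remaining intervals repeat these by reflection. For $2\le j\le N/3$, there is an open gap between $T_{j+1}$ and $T_j$ that meets no $\overline{T_i}$. For each such $j$, choose one value of $t$ in the gap and one in $T_j$. Take $\tau$ small enough for these finitely many values and apply Proposition III.1. ∎

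## VII. Conclusion

For a fixed compartment satisfying Assumptions 1 and 2, the choice of graph alone can set the number of stable clusters on any finite collection of disjoint compact sets of positive gains, with even numbers in the balanced case. Almost global synchronization at one gain therefore does not imply almost global synchronization at a larger gain.

Two questions remain. We do not know whether odd numbers can be prescribed for balanced compartments that lack a reflection symmetry. Our compactness arguments also give no bound on the smallest graph that realizes given data.

## Appendix: Travelling Waves

Call a Lipschitz function $h$ *bistable* if it has zeros $P_0<P_*<P_1$, is negative on $(P_0,P_*)$ and positive on $(P_*,P_1)$, and is $C^1$ with nonzero derivative near these zeros. A *wave* with speed $c$ is a decreasing solution of

$$
U''+cU'+h(U)=0,\qquad U(-\infty)=P_1,\quad U(0)=P_*,\quad U(+\infty)=P_0.
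$$

It satisfies $c\int U'^2=\int_{P_0}^{P_1}h$. For bistable $h\in C^1$, a wave exists and its speed is unique [15]. We record the routine extension used above.

**Proposition A.1.** Every bistable $h$ has a wave, and its speed $c(h)$ is unique. Suppose that bistable functions $h_n$ converge locally uniformly to a bistable $h$, and that their three zeros converge to those of $h$. Then $c(h_n)\to c(h)$, and a subsequence of the waves converges in $C^1_{\rm loc}$ to a wave of $h$.

*Proof.* As a function of $U$, the quantity $p=-U'$ solves $p'=c-h/p$ and vanishes at $P_0$ and $P_1$. For two waves with $c_1<c_2$, the function

$$
(p_2-p_1)\exp\Big(-\int_{P_*}^U\frac h{p_1p_2}\Big)
$$

is strictly increasing. The exponential is at most $1$, so the function tends to zero at both ends. This contradiction proves uniqueness.

If $c\ge0$, then $(p^2/2)'\ge-h$, and $p'\ge c$ on $(P_0,P_*)$. Hence

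$$
2\int_{P_0}^{P_*}|h|\le p(P_*)^2\le2\int_{P_*}^{P_1}h,\qquad c\,(P_*-P_0)\le p(P_*).
$$

The case $c\le0$ is symmetric. Along the given sequence, the speeds are therefore bounded, and $|U_n'(0)|$ is bounded above and away from zero. A subsequence converges to a bounded monotone solution that crosses $P_*$, and such a solution is a wave of $h$. Applying this to $C^1$ approximations of $h$ gives existence. Uniqueness then gives convergence of the speeds. ∎
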